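# A Sharp Threshold for Stable Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods detect two planted communities in a sparse random graph as soon as the signal-to-noise ratio $\lambda$ exceeds $1$. However, this says nothing about whether their output survives the deletion of one edge. We show that stability has its own threshold. In the symmetric, assortative two-community stochastic block model with large constant average degree $d$, the threshold is $\lambda=\ln(2d/\pi)$, up to an additive error that vanishes as $d$ grows. Above it, a polynomial-time algorithm relabels at most $1+o(1)$ vertices when an edge changes. Below it, every algorithm that beats random guessing, whatever its running time, relabels $n^{\Omega(1)}$ vertices when a random edge is deleted. For $\lambda=\gamma\ln d$ with $0<\gamma<1$, the optimal number is $n^{(1-\gamma)/(2-\gamma)}$, up to an error in the exponent that vanishes as $d$ grows. All bounds are in expectation over the graph and the algorithm, and our algorithms are given the model parameters.

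## 1 INTRODUCTION

Spectral clustering is a standard way to find communities in a graph, and the stochastic block model is the standard test of such methods. With two communities, the model has a sharp detection threshold. An algorithm can beat random guessing exactly when the signal-to-noise ratio $\lambda$ exceeds $1$ (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018).

In applications, one also wants the clustering to change little when the data change little. Hara and Yoshida (2026) study this requirement for online algorithms, which may consult their previous output. They contrast it with the harder requirement of low *sensitivity*, where the algorithm sees only the current graph. They also note that the known sensitivity bound for spectral clustering is informative only for strongly clustered graphs. This raises a basic question: is strong cluster structure really necessary, or can every detectable clustering be detected stably?

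We answer this question for the two-community block model with large constant average degree $d$. Strong structure is necessary, and the required strength is $\lambda\approx\ln(2d/\pi)$. Between $1$ and this value the communities can be detected, but deleting one random edge forces every successful algorithm to relabel polynomially many vertices in expectation. This holds even where all but a $d^{-\Omega(1)}$ fraction of the vertices can be classified correctly. We also determine the exponent of the polynomial as $d\to\infty$, and attain it with a clipped version of spectral clustering.

**Related work** Average sensitivity was developed by Varma and Yoshida (2023). Peng and Yoshida (2020) bound it for spectral clustering under an eigengap assumption. Liu et al. (2024) give Lipschitz algorithms for cuts with prescribed terminals. Polynomial sensitivity lower bounds for approximation problems were obtained by Fleming and Yoshida (2024), Fleming et al. (2026), and Yoshida and Zhang (2026). Those bounds use specially constructed instances, whereas ours concerns a random edge of a standard random graph.

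Other notions of robustness behave differently in the block model. Detection tolerates a small linear number of adversarial edge changes for every $\lambda>1$ (Ding et al., 2021), although monotone adversaries can shift the threshold (Moitra et al., 2016). The condition $\lambda\ge C\ln d$ appears as a sufficient condition in work on minimum bisection (Coja-Oghlan et al., 2017). To our knowledge, no sensitivity threshold was known.

We borrow several techniques: path counting (Massoulié, 2014), Russo's formula (Russo, 1981), leave-one-out arguments (Abbe et al., 2020), exponential weights (Combes and Thomas, 1973), peeling to a core (Alon and Kahale, 1997), and total variation regularization (Rudin et al., 1992).

**Notations** We fix the model parameters and let $n\to\infty$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ refer to this limit and may depend on the parameters. In contrast, $o_d(1)$ tends to zero as $d\to\infty$, $C$ and $C_0$ are absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{L^p}$ for norms of random variables. The adjacency matrix is $A$, and $N(u)$ is the set of neighbors of $u$. The graph $G\oplus e$ is obtained from $G$ by inserting or deleting the pair $e$.

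The lemmas are proved in Appendix A.

## 2 STABILITY THRESHOLD

Let $V=\{1,\dots,n\}$ and $0<\theta<1$. In the *stochastic block model*, the labels $\sigma\in\{\pm1\}^V$ are uniformly random. Given $\sigma$, each pair $uv$ is an edge of $G=(V,E)$ independently with probability $\frac dn(1+\theta\sigma_u\sigma_v)$. The signal-to-noise ratio is $\lambda=d\theta^2$.

A randomized algorithm $\mathcal A$ knows $d$ and $\theta$ and maps a graph to a vector $y\in\{\pm1\}^V$. It achieves *weak recovery* if $\liminf_n \mathbb E|\langle y,\sigma\rangle|/n>0$. We compare labelings by their Hamming distance up to a global sign. The *error* of $\mathcal A$ is its expected distance from $\sigma$, divided by $n$. For two random labelings, $\mathrm{EMD}$ is the minimum expected distance over all couplings. Define

$$s_{\rm avg}(\mathcal A)=\mathbb E\,\frac1{|E|}\sum_{e\in E}\mathrm{EMD}(\mathcal A(G),\mathcal A(G-e)),\qquad s_{\max}(\mathcal A)=\mathbb E\max_{e\in\binom V2}\mathrm{EMD}(\mathcal A(G),\mathcal A(G\oplus e)),$$

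where an empty average is zero. Clearly $s_{\rm avg}\le s_{\max}$. Our lower bounds hold for the smaller quantity and our upper bounds for the larger.

**Theorem 2.1.** *For every $\varepsilon>0$, the following holds for every sufficiently large constant $d$ and all sufficiently large $n$.*

*(a) If $1<\lambda\le\ln(2d/\pi)-\varepsilon$, every algorithm achieving weak recovery has $s_{\rm avg}\ge n^{\varepsilon/(3\ln d)}$.*

*(b) If $\lambda\ge\ln(2d/\pi)+\varepsilon$, there is a polynomial-time algorithm with error $o_d(1)$ and $s_{\max}\le1+o(1)$.*

**Theorem 2.2.** *Let $0<\gamma<1$, $\varepsilon>0$, and $\beta=\frac{1-\gamma}{2-\gamma}$. For every sufficiently large constant $d$, with $\lambda=\gamma\ln d$, and all sufficiently large $n$:*

*(a) every algorithm achieving weak recovery has $s_{\rm avg}\ge n^{\beta-\varepsilon}$;*

*(b) there is a polynomial-time algorithm with error $o_d(1)$ and $s_{\max}\le n^{\beta+\varepsilon}$.*

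**Connection to Majority Vote** The following intuition explains the constant. Suppose that each vertex takes the sign of the sum of its neighbors' labels. The sum is zero with probability about $e^{-\lambda/2}/\sqrt{2\pi d}$. Increasing it by one changes its sign when it equals $-1$ or $0$. A unit change at one vertex therefore causes about

$$R:=\sqrt{2d/\pi}\;e^{-\lambda/2}$$

unit changes among its neighbors, and $R=1$ exactly at $\lambda=\ln(2d/\pi)$. The next section shows that no algorithm can avoid this amplification.

## 3 LOWER BOUND

Throughout this section, $d$ is large and $1<\lambda\le\ln(2d/\pi)$.

### 3.1 Transport Along Paths

The output depends on the graph but not on the hidden labels. We use this to rewrite its correlation with the label of $u$ as a weighted sum of correlations with the labels of the neighbors of $u$. We repeat this step along paths, and only at the end do we pay for changing edges.

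For $Q\subseteq V$, let $\Lambda_t(Q)=\prod_{y\in Q}(1+t\theta\sigma_y)$. The weights used at $u$ will be at most

$$\alpha_u=c_\theta\,\theta\,\frac{\int_{-1}^1\Lambda_t(N(u))\,dt}{\Lambda_1(N(u))+\Lambda_{-1}(N(u))},\qquad c_\theta=\frac{1+\theta}{(1-\theta)^2}.$$

The *mass* of a simple path $(u_0,\dots,u_j)$ of $G$ is $\prod_{i<j}\alpha_{u_i}$. Fix distinct vertices $v,w$, and let $p=\lfloor d^{1/4}\rfloor$.

**Lemma 3.1.** *There is $\rho=(1+o_d(1))/R$ with the following property. Let $b=8\theta d/\rho$, and let $k$ be the largest integer with $b^k\le n/\ln^5n$. Among paths starting at $v$:*

1. *the total mass $W_z$ of those of length $k$ ending at $z$ satisfies $\|W_z\|_{L^p}\le n^{o(1)}\rho^k$;*
2. *the total mass $T_j$ of those of length $j\le k$ satisfies $\|T_j\|_{L^p}\le n^{1+o(1)}\rho^k$;*
3. *those of length at most $k$ that end at $w$ or have a chord have expected total mass at most $n^{o(1)}\rho^k$.*

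### 3.2 From Correlation to Sensitivity

For a function $F$ on graphs, let $I_F(G)=\sum_{e\in E}|F(G)-F(G-e)|$.

**Lemma 3.2.** *Uniformly over functions $F$ with values in $[-1,1]$,*

$$|\mathbb E[F(G)\sigma_v\sigma_w]|\le n^{5/p+o(1)}\rho^k\,(1+\mathbb E I_F).$$

Apply this to $F_{vw}(G)=\mathbb E[y_vy_w\mid G]$, where $y=\mathcal A(G)$. Weak recovery gives

$$\sum_{v\ne w}\mathbb E[F_{vw}\sigma_v\sigma_w]=\mathbb E\langle y,\sigma\rangle^2-n=\Omega(n^2).$$

Labelings $y,y'$ at distance $r$ satisfy $\sum_{v,w}|y_vy_w-y'_vy'_w|\le4nr$. Also, $|E|>dn$ has exponentially small probability. Hence $\sum_{v\neq w}\mathbb EI_{F_{vw}}\le4dn^2s_{\rm avg}+o(1)$, and

$$1+s_{\rm avg}\ge n^{\frac{\ln(1/\rho)}{\ln b}-\frac5p-o(1)}.\tag{1}$$

In Theorem 2.1(a), we have $\ln(1/\rho)\ge\varepsilon/2-o_d(1)$ and $b\le16d$. In Theorem 2.2(a), we have $1/\rho=d^{(1-\gamma)/2+o_d(1)}$ and $b=d^{1-\gamma/2+o_d(1)}$. Both statements follow from (1). For any fixed $\lambda>1$, the same formula gives $s_{\rm avg}\ge n^{1/2-o_d(1)}$.

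## 4 CLIPPED SPECTRAL CLUSTERING

### 4.1 Algorithm

We run the power method but truncate each coordinate to $[-1,1]$, an operation we write as $\operatorname{clip}$. A vertex with a clear majority then passes no small perturbation on to its neighbors. The algorithm has a parameter $\varepsilon\in(0,1/100]$.

> **Algorithm 1: Clipped Spectral Clustering**
>
> 1. Delete all edges at vertices of degree above $2d$. Let $\tilde A$ be the adjacency matrix of this *trimmed* graph.
> 2. Set $B=\tilde A-\frac dn\mathbf 1\mathbf 1^\top$, $M=\varepsilon\theta d$, and $\Phi(x)=\operatorname{clip}(Bx/M)$.
> 3. Let $x\in\{\pm1\}^V$ be the sign vector of a top eigenvector of $B$.
> 4. Replace $x$ by $\Phi(x)$ a total of $\lceil2\ln n\rceil$ times.
> 5. Independently label each $v$ by $+1$ with probability $(1+x_v)/2$, and by $-1$ otherwise.

For two vectors $x,x'$, the outputs of Step 5 have EMD at most $\min_\pm\|x\pm x'\|_1/2$.

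### 4.2 Theoretical Guarantees

Assume $\lambda_0(\varepsilon)\le\lambda\le2\ln d$, where $\lambda_0(\varepsilon)$ is a large constant, and put $\delta=2e^{-(1/2-6\varepsilon)\lambda}$. Let $G^S$ be $G$ with all edges at $S$ deleted. A *variant* of $G$ is a graph $G\oplus e$, or a graph $G^S$ with $|S|\le\ln n+2$. In particular, $G$ is a variant of itself.

Each lemma in Sections 4 and 5 holds with probability $1-O(n^{-3})$. The failure event contributes $o(1)$ to $s_{\max}$.

**Lemma 4.1.** *For every variant, $\Phi$ is a $\frac14$-contraction of $\mathcal B=\{x\in[-1,1]^V:\|x-\sigma\|\le\varepsilon\sqrt n\}$ into itself. Step 4 ends within Euclidean distance $1/n$ of $\pm x$, where $x$ is the fixed point in $\mathcal B$. At most $2\delta n$ vertices have $\sigma_v(Bx)_v\le3M$, and $x_v=\sigma_v$ at all others. The fixed points $x,x'$ of $G$ and $G\oplus e$ satisfy $\|x-x'\|=O(1)$.*

This already gives error at most $2\delta+o(1)$ and $s_{\max}=O(\sqrt n)$. To improve the exponent, we show that the *undecided* set $U=\{v:|(Bx)_v|\le2M\}$ of $G$ is thin along every short path.

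**Lemma 4.2.** *Suppose also that $\lambda\le\ln d$. Every path of $G$ whose vertex set $S$ has size at most $\ln n+2$ satisfies*

$$\sum_{v\in S}|N(v)\cap U|\le C_\varepsilon(d\delta|S|+\ln n).$$

**Lemma 4.3.** *Let $\lambda=\gamma\ln d$ with fixed $\gamma\in(0,1)$ and large $d$, and let $\gamma'=(1-12\varepsilon)\gamma$. For every pair $e$,*

$$\|x-x'\|_1\le n^{\frac{1-\gamma'}{2-\gamma'}+o_d(1)}.$$

Taking the parameter of the algorithm small, and then $d$ large, proves Theorem 2.2(b).

## 5 STABLE CLUSTERING ABOVE THE THRESHOLD

It suffices to treat $\lambda=\ln(2d/\pi)+\varepsilon$, so that $R=e^{-\varepsilon/2}<1$. Indeed, we can lower $\theta$ to any $\theta'<\theta$ by independently redrawing each pair, with probability $1-\theta'/\theta$, as an edge with probability $d/n$. With shared randomness, graphs that differ in one pair still differ in at most one pair. Thus a bound on $s_{\max}$ for $\theta'$ also holds for $\theta$.

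### 5.1 Algorithm

For $\tau\in\{-1,0,1\}^V$ and a vertex $v$ with $\tau_v\ne0$, the *slack* of $v$ is the number of neighbors labeled $\tau_v$ minus the number of other neighbors. Let $x(G,\tau)$ be the unique minimizer of

$$\sum_{uv\in E}|x_u-x_v|+\frac12\sum_vx_v^2\quad\text{subject to } x_v=\tau_v\text{ whenever }\tau_v\ne0.\tag{2}$$

Truncation shows that it lies in $[-1,1]^V$. As a convex quadratic program, (2) is solvable in polynomial time.

> **Algorithm 2: Peel and Interpolate**
>
> 1. Run Steps 1–4 of Algorithm 1 with parameter $10^{-3}$. Let $\hat\sigma\in\{\pm1\}^V$ be the sign vector of the result.
> 2. Set $\hat h=(A-\frac dn\mathbf 1\mathbf 1^\top)\hat\sigma$. Set $\tau_v=\operatorname{sign}(\hat h_v)$ if $|\hat h_v|>d^{0.4}$, and $\tau_v=0$ otherwise.
> 3. While some $v$ with $\tau_v\ne0$ has slack below $d^{0.395}$, set $\tau_v=0$.
> 4. Round $x(G,\tau)$ as in Step 5 of Algorithm 1.

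### 5.2 Theoretical Guarantees

The partial labeling $\tau$ need not be stable. We show that it is accurate enough for the solution of (2) to be independent of its details. Let $h=A\sigma$, and let $\tau^*$ be obtained by applying the thresholding rule of Step 2 to $h$.

**Lemma 5.1.** *On $G$ and on every $G\oplus e$, Step 3 ends with a labeling that, up to a global sign, differs from $\tau^*$ on at most $3d^{-0.64}n$ vertices. Moreover, $\tau^*$ differs from $\sigma$ on at most $d^{-0.49}n$ vertices.*

**Lemma 5.2.** *Let $\tau,\tau'$ be the labelings obtained on $G$ and $G\oplus e$, with signs chosen as in Lemma 5.1. Then*

$$x(G,\tau)=x(G,\tau')\qquad\text{and}\qquad\|x(G,\tau')-x(G\oplus e,\tau')\|_1\le2.$$

The first lemma bounds the error. The second bounds the EMD by $1$ for every $e$. This proves Theorem 2.1(b).

## 6 CONCLUSIONS

In the two-community block model with large constant degree, stable detection requires a signal-to-noise ratio of about $\ln(2d/\pi)$, far above the detection threshold. Below it, we found the optimal sensitivity exponent in the limit of large degree.

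The exact threshold for each fixed $d$ remains open, as does the case of more communities. Our upper bounds concern every single-edge change to a typical graph, and it would be interesting to make them hold on all input graphs.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

*One vertex.* First consider the limiting law, in which $u$ has $m\sim\mathrm{Poi}(d)$ neighbors whose labels are independent with mean $\theta\sigma_u$. Given $m$, these labels have density $\Lambda_{\sigma_u}$ with respect to the uniform law. Negating them does not change $\alpha_u$, so we may use the density $(\Lambda_1+\Lambda_{-1})/2$ instead. Each $\Lambda_t$ has uniform mean $1$. Hence $\mathbb E[\alpha_u\mid m]=c_\theta\theta$.

If the neighbors' labels sum to $h$, then

$$\Lambda_t+\Lambda_{-t}=2(1-t^2\theta^2)^{m/2}\cosh(h\operatorname{artanh}(t\theta)).$$

The last factor is nondecreasing in $t\in[0,1]$. Therefore

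$$\alpha_u\le\bar\alpha(m):=c_\theta\theta\int_0^1q_t^m\,dt,\qquad q_t=\sqrt{\frac{1-t^2\theta^2}{1-\theta^2}}.$$

We have $d(q_t^p-1)/p\le\lambda(1-t^2)/2+Cp\lambda^2/d$. By Minkowski's inequality,

$$\|\bar\alpha\|_{L^p}\le c_\theta\theta\int_0^1e^{d(q_t^p-1)/p}\,dt\le c_\theta e^{Cp\lambda^2/d}\,\theta e^{\lambda/2}\sqrt{\frac\pi{2\lambda}}=:\rho.$$

Thus $\rho=(1+o_d(1))/R$, and $\mathbb E\alpha_u^r\le c_\theta\theta\rho^{r-1}$ for $1\le r\le p$.

*One subgraph.* Let $H$ be a graph on $O(\ln n)$ vertices of $V$ with $e(H)$ edges, and let $r_u\in\{0,\dots,p\}$ for $u\in V(H)$. We claim that

$$\mathbb E\Big[1_{H\subseteq G}\prod_{u}\alpha_u^{r_u}\Big]\le3\Big(\frac{4d}n\Big)^{e(H)}\prod_{u:\,r_u\ge1}2\theta\rho^{r_u-1}.\tag{3}$$

Let $\alpha'_u$ be computed from the neighbors of $u$ outside $V(H)$. Removing one neighbor changes $\alpha_u$ by a factor of at most $\frac{1+\theta}{1-\theta}$, whose $2p$-th power is at most $2$. So replacing $\alpha$ by $\alpha'$ costs a factor of at most $2$ per edge of $G$ inside $V(H)$.

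Given $\sigma$, the pairs inside $V(H)$ contribute at most $(1+o(1))(4d/n)^{e(H)}$. The variables $\alpha'_u$ are independent of these pairs and of each other. If $|\sum_y\sigma_y|\le n^{2/3}$, their moments converge uniformly to the limits above, because $\alpha'_u\le3^{\deg u}$ gives uniform integrability. The remaining $\sigma$ have probability $e^{-\Omega(n^{1/3})}$, and on them the conditional bound is larger by at most a polynomial factor. This proves (3).

*Counting.* Expand the $p$-th moment as a sum over $p$-tuples of paths of length $j\le k$ from $v$. Let their union have $\nu$ vertices and $\nu-1+c$ edges. Call two tuples of the same *shape* if they differ by renaming vertices.

Exposing the paths in order builds the union from at most $c+p$ new segments, since each segment closes a cycle or ends a path. A segment is described by its start, length and end. Within the union, a path from $v$ is determined by its last vertex and an element of the cycle space, which has size $2^c$. So there are at most $L^{c+p}$ shapes with a given $c$, where $L=2^p(pk+2)^4=O(\ln^4n)$.

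Apply (3) with $r_u$ the number of paths containing $u$ as a nonfinal vertex. These numbers sum to $pj$, and at most $p$ of them vanish. Summing over at most $n^{\nu-1}$ choices of vertices, one shape contributes

$$O(1)\,\rho^{pj}\,b^{\nu-1}(4d/n)^c.$$

Since $\nu-1\le pj$ and $b>1$, summing over shapes gives $\|T_j\|_{L^p}\le n^{o(1)}(\rho b)^j$. As $\rho b>1$, we have $(\rho b)^j\le(\rho b)^k\le n\rho^k$. This proves item 2.

For $W_z$, fixing the common endpoint saves a factor $n$. Moreover, every path after the first that adds a vertex also closes a cycle, so $\nu-1\le k(c+1)$. Hence

$$\mathbb EW_z^p\le O(1)\,\rho^{pk}\sum_{c\ge0}L^{c+p}(4d)^c(b^k/n)^{c+1}\le n^{o(1)}\rho^{pk},$$

which is item 1. For item 3, apply (3) to a path with a prescribed end, or to a path together with one chord. Length $j$ contributes $O(k^2)(\rho b)^j/n$. □

### A.2 Proof of Lemma 3.2

Call a random variable *tame* if its $L^q$ norm is $n^{o(1)}$ for every fixed $q$. Sums and products of tame variables are tame. Examples are $k$, $(\sum_y\sigma_y)^2/n$, and $C^\Delta$, where $\Delta$ is the maximum degree. For the last example, note that $\|C^\Delta\|_{L^q}=O(n^{1/q'})$ for every fixed $q'\ge q$. The letter $K$ denotes a tame variable that may change from line to line.

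Write $I=I_F$, and let $I_z$ be the part of $I$ coming from edges at $z$. Put $\eta=\theta d/(n-d)$. The probability that $uy$ is a non-edge is proportional to $1-\eta\sigma_u\sigma_y$.

*Step 1: flipping one label.* Fix a vertex $z$ and a vertex set $P$. Let $\mathcal G$ record all labels except $\sigma_z$, and all pairs except those joining $z$ to $V\setminus P$. Let $F_\pm=\mathbb E[F\mid\mathcal G,\sigma_z=\pm1]$. We claim that

$$|F_+-F_-|\le\mathbb E[KI_z\mid\mathcal G].\tag{4}$$

For $t\in[-1,1]$, give each unexposed pair $zy$ the edge probability $\frac dn(1+t\theta\sigma_y)$. Differentiating the multilinear expectation (Russo's formula) gives

$$\Big|\frac d{dt}\mathbb E_tF\Big|\le\frac\theta{1-\theta}\,\mathbb E_tI_z.$$

The density of this law with respect to either law $t=\pm1$ is at most $3^{\deg z}\big(\frac{1+\eta}{1-\eta}\big)^n=O(3^\Delta)$. Integrating over $t$ proves (4).

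*Step 2: a local identity.* Let $P=(u_0,\dots,u_j)$ be a path with $u_0=v$. Call it *admissible* if it is an induced path of $G$ avoiding $w$. Define

$$S(P)=\frac{\sigma_{u_j}}{1+\theta\sigma_{u_{j-1}}\sigma_{u_j}},$$

with $S(P)=\sigma_v$ when $j=0$. For admissible $P$, write $u=u_j$ and let $Q$ be $N(u)$ without the predecessor of $u$. For $z\in Q$, let $Pz$ be the extended path. Starting from $a((v))=1$, define

$$a(Pz)=a(P)\,a_z,\qquad a_z=\frac{\theta\int_{-1}^1\Lambda_t(Q\setminus z)\,dt}{\Lambda_1(N(u)\setminus z)+\Lambda_{-1}(N(u)\setminus z)}\le\alpha_u.$$

Thus $a(P)$ is at most the mass of $P$. Since $P$ is induced, $a(P)$ does not depend on $\sigma_u$. Neither does any $a_z$.

Let $X(P)=S(P)-\sum_{z\in Q}a_zS(Pz)$, so $|X(P)|\le K$. With the graph and all other labels fixed,

$$\sum_{\sigma_u=\pm1}\Lambda_{\sigma_u}(N(u))\,X(P)=\Lambda_1(Q)-\Lambda_{-1}(Q)-\sum_{z\in Q}\theta\sigma_z\int_{-1}^1\Lambda_t(Q\setminus z)\,dt=0,\tag{5}$$

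by the fundamental theorem of calculus.

*Step 3: moving one level.* Define

$$J_j=\mathbb E\Big[F\sigma_w\sum_Pa(P)S(P)\Big],$$

where $P$ ranges over admissible paths of length $j$. Then $J_0=\mathbb E[F\sigma_v\sigma_w]$. An inadmissible extension of $P$ ends at $w$ or has a chord, and $|S|\le2$. So for $j<k$, item 3 of Lemma 3.1 gives

$$|J_j-J_{j+1}|\le\Big|\mathbb E\Big[F\sigma_w\sum_Pa(P)X(P)\Big]\Big|+n^{o(1)}\rho^k.\tag{6}$$

Given the graph and all other labels, the law of $\sigma_u$ is proportional to $\Lambda_{\sigma_u}(N(u))H_u$, where

$$H_u=\prod_{y\notin N(u)\cup\{u\}}(1-\eta\sigma_u\sigma_y).$$

By (5), the variable $X(P)/H_u$ has conditional mean zero. Since $F\sigma_wa(P)$ does not depend on $\sigma_u$, we may replace $X(P)$ in (6) by $X(P)(1-1/H_u)$.

Let $O_P$ be the set of vertices other than $w$ that are neither on $P$ nor adjacent to it. As $\eta=O(1/n)$, Taylor expansion gives

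$$\Big|1-\frac1{H_u}+\eta\sigma_u\sum_{y\in O_P}\sigma_y\Big|\le\frac Kn.$$

The remainder contributes at most $\mathbb E[KT_j]/n$ to (6).

For the linear term, fix the sequence $P$ and a vertex $y\notin P\cup\{w\}$, and apply Step 1 with $z=y$. The variable

$$1\{P\text{ admissible},\ y\in O_P\}\,\sigma_w\sigma_u\,a(P)X(P)$$

is $\mathcal G$-measurable. Where it is nonzero, each value of $\sigma_y$ has conditional probability $\frac12+O(k/n)$. Hence $\mathbb E[F\sigma_y\mid\mathcal G]=\frac12(F_+-F_-)+O(k/n)$. Summing (4) over $y$ and $P$, and using $\sum_yI_y=2I$, we obtain

$$|J_j-J_{j+1}|\le\frac1n\mathbb E[KT_j(1+I)]+n^{o(1)}\rho^k.\tag{7}$$

*Step 4: the last level.* For a path $P$ of length $k$, apply Step 1 with $z=u_k$. The variable $1\{P\text{ admissible}\}\sigma_wa(P)$ is $\mathcal G$-measurable. Where it is nonzero,

$$\Pr[\sigma_z=s\mid\mathcal G]=\tfrac12(1+\theta s\sigma_{u_{k-1}})+O(k/n).$$

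So $\mathbb E[FS(P)\mid\mathcal G]=\frac12(F_+-F_-)+O(k/n)$, and (4) gives

$$|J_k|\le\mathbb E\big[KI\max_zW_z\big]+O(k/n)\,\mathbb ET_k.\tag{8}$$

By Lemma 3.1, both $\max_zW_z$ and $T_j/n$ have $L^p$ norm at most $n^{1/p+o(1)}\rho^k$. Since $1\le1+I\le n^2$,

$$\|1+I\|_{L^{p/(p-2)}}\le n^{4/p}(1+\mathbb EI).$$

Apply Hölder's inequality with exponents $p,p,p/(p-2)$ to (7) and (8), and sum over the $k=O(\ln n)$ levels. □

### A.3 Properties of Typical Graphs

Let $d$ be large and $\lambda\le2\ln d$. Put $h=A\sigma$. Let $Y$ be the difference of independent Poisson variables with means $d(1+\theta)/2$ and $d(1-\theta)/2$. The following hold with probability $1-O(n^{-3})$.

**(T1)** We have $|\sum_v\sigma_v|\le n^{2/3}$. For each sign $s$ and each of the finitely many sets $J$ used below, the number of $v$ with $\sigma_v=s$ and $\sigma_vh_v\in J$ is $\frac n2\Pr[Y\in J]+o(n)$. Also, $\sum_{v:\deg v\ge2d-2}(1+\deg v)\le n/d^2$.

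Given nearly balanced labels, the expectations follow from Poisson convergence. One edge changes each statistic by $O(1)$, and the edge-exposure martingale has total conditional variance $O(n)$. So a deviation of $n^{2/3}$ has probability $e^{-\Omega(n^{1/3})}$ (Freedman, 1975).

**(T2)** Let $A'$ be obtained from $A$ by deleting some edges incident to any set of at most $5n/d$ vertices. If $A'$ has maximum degree at most $2d$, then $\|A'-\mathbb E[A\mid\sigma]\|\le C\sqrt d$.

This is a special case of Le et al. (2017, Theorem 2.1). That theorem concerns independent edges of probability at most $d_1/n$. With probability $1-n^{-r}$, every reduction of edge weights at any $10n/d_1$ vertices that leaves maximum degree $d'$ satisfies $\|A'-\mathbb EA\|\le Cr^{3/2}(\sqrt{d_1}+\sqrt{d'})$.

**(T3)** Every set of $s\le n/d^3$ vertices spans at most $2s$ edges. Every set of $s\le d^{-0.62}n$ vertices spans at most $d^{0.39}s$ edges.

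Some $s$-set spans at least $rs$ edges with probability at most $\big[\frac{en}s\big(\frac{eds}{rn}\big)^r\big]^s$. Sum this over $s$ for $r=2$, where only $s\ge6$ matters, and for $r=d^{0.39}$.

**(T4)** For every $z\in\{0,\pm1,\pm2\}^V$ with at most $d^{-0.49}n$ nonzero entries, all but $Cd^{-0.66}n$ vertices satisfy $|(Az)_v-\frac dn\sum_uz_u|\le Cd^{0.35}$.

Take $|S|\le d^{-0.49}n$ and $|T|=\lceil d^{-0.66}n\rceil$. Given $\sigma$, the variable $\mathbf 1_T^\top(A-\mathbb E[A\mid\sigma])\mathbf 1_S$ is a sum of independent centered terms bounded by $2$, with variance at most $8d^{0.51}|T|$. By Bernstein's inequality, its absolute value exceeds $d^{0.35}|T|$ with probability at most $2\exp(-d^{-0.47}n/C)$. There are at most $\exp(2d^{-0.49}n\ln d)$ pairs $(S,T)$. So for every $S$, fewer than $2|T|$ entries of $(A-\mathbb E[A\mid\sigma])\mathbf 1_S$ exceed $d^{0.35}$ in absolute value. Apply this to the four nonzero level sets of $z$. The term $\frac{\theta d}n\sigma\sigma^\top z$ has entries of size at most $2\theta d^{0.51}\le d^{0.35}$.

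Finally, $\mathbb Ee^{-\theta Y}=e^{d(\cosh\theta-1-\theta\sinh\theta)}\le e^{-\lambda/2}$. Markov's inequality gives

$$\Pr[Y\le6M]\le\delta/2.\tag{9}$$

### A.4 Proof of Lemma 4.1

Apart from possibly one inserted edge, the trimmed graph of any variant is covered by (T1) and (T2). Hence

$$B=\tfrac{\theta d}n\sigma\sigma^\top+Z,\qquad\|Z\|\le C_0\sqrt d=\kappa M,\qquad\kappa:=\frac{C_0}{\varepsilon\sqrt\lambda}.$$

By the choice of $\lambda_0(\varepsilon)$, both $\kappa$ and $\delta$ are as small as we wish in terms of $\varepsilon$. All but $n/d^2+O(\ln n)$ vertices have $(B\sigma)_v=h_v+o(1)$. By (T1), (9) and $\delta\ge2/d$, at most $\delta n$ vertices therefore have $\sigma_v(B\sigma)_v\le5M$.

For $x\in\mathcal B$, let $U(x)=\{v:\sigma_v(Bx)_v\le3M\}$. Every entry of $\frac{\theta d}n\sigma\sigma^\top(x-\sigma)$ is at most $M$ in absolute value. Consequently,

$$|U(x)|\le\delta n+\|Z(x-\sigma)\|^2/M^2\le\delta n+\kappa^2\|x-\sigma\|^2.\tag{10}$$

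Outside $U(x)$ we have $\Phi(x)=\sigma$. So $\|\Phi(x)-\sigma\|^2\le4|U(x)|\le\varepsilon^2n$, and $\Phi$ maps $\mathcal B$ into itself.

For any set $T$ of at most $2(\delta+\kappa^2)n$ vertices, the rows of $B$ indexed by $T$ have operator norm at most

$$\kappa M+\theta d\sqrt{|T|/n}\le M/4.\tag{11}$$

Taking $T=U(x)\cup U(\tilde x)$ shows that $\|\Phi(x)-\Phi(\tilde x)\|\le\frac14\|x-\tilde x\|$. At the fixed point, (10) gives $|U(x)|\le\delta n+4\kappa^2|U(x)|$, and hence $|U(x)|\le2\delta n$.

By the Davis–Kahan theorem, a unit top eigenvector of $B$ is within $C/\sqrt\lambda$ of $\pm\sigma/\sqrt n$. Its sign vector therefore lies in $\pm\mathcal B$, even if the eigenvector is computed only to a small constant accuracy. Since $\Phi$ is odd, Step 4 converges as claimed.

Finally, let $B'$ be the matrix for $G\oplus e$. Then $B'-B$ has $O(1)$ nonzero entries, each equal to $\pm1$. Contraction gives $\|x-x'\|\le\frac4{3M}\|(B'-B)x'\|=O(1)$. □

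### A.5 Proof of Lemma 4.2

Let $B^S$ and $x^S$ be the matrix and fixed point of $G^S$, and let $U^S=\{v:\sigma_v(B^Sx^S)_v\le3M\}$. Let $Y^S$ consist of $U^S$ and the vertices of degree at least $2d-2$ in $G^S$. If there is no unique fixed point in $\mathcal B$, or if this set has more than $3\delta n$ vertices, put $Y^S=\emptyset$ instead. Neither happens under (T1) and (T2).

The set $Y^S$ is determined by $\sigma$ and $G^S$. Condition on these and on the pairs inside $S$. The number of edges from $S$ to $Y^S\setminus S$ is then a sum of independent indicators with mean at most $6d\delta|S|$. It exceeds $r$ with probability at most $e^{12d\delta|S|-r}$.

The expected number of paths on $s$ vertices is at most $n(2d)^s$, and $\ln(2d)\le\sqrt d\le d\delta$. So with probability $1-O(n^{-3})$, every path under consideration sends at most

$$r:=13d\delta|S|+5\ln n$$

edges to $Y^S\setminus S$.

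Let $S^+$ consist of $S$ and the vertices whose degree exceeds $2d$ in $G$ but not in $G^S$. A vertex of $S^+\setminus S$ is either a neighbor of $S$ in $Y^S$ or has at least three neighbors in $S$. By (T3), there are at most $2|S|$ vertices of the second kind. Thus $|S^+|\le r+3|S|$.

The matrices $B$ and $B^S$ agree outside the rows and columns of $S^+$, and $\|B-B^S\|\le2\kappa M\le M$. So the restriction of $(B-B^S)x$ to $V\setminus S^+$ has norm at most $M\sqrt{|S^+|}$. The two clipped maps therefore differ at $x$ by at most $3\sqrt{|S^+|}$, and contraction gives $\|x-x^S\|\le4\sqrt{|S^+|}$.

Since $\|B^S\|\le2M/\varepsilon$, the restriction of $Bx-B^Sx^S$ to $V\setminus S^+$ has norm at most $(9M/\varepsilon)\sqrt{|S^+|}$. On $U\setminus U^S$, its entries exceed $M$ in absolute value. Hence $|U\setminus U^S|\le(1+81/\varepsilon^2)|S^+|$. Applying (T3) to $S\cup(U\setminus U^S)$ yields

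$$\sum_{v\in S}|N(v)\cap U|\le r+4(|S|+|U\setminus U^S|)\le C_\varepsilon(d\delta|S|+\ln n).\qquad\square$$

### A.6 Proof of Lemma 4.3

*Step 1: a linear equation.* Let $\xi=x'-x$ and $f=B'x'-Bx=B\xi+(B'-B)x'$. Both have norm $O(1)$. Since clipping is nondecreasing and $1$-Lipschitz, $\xi=\Gamma f/M$ for a diagonal matrix $\Gamma$ with entries in $[0,1]$.

If $v\notin U$ and $\xi_v\ne0$, then $|f_v|>M$. So there are only $O(1)$ such vertices. The trimmed graph has bounded degree, and restricting to $U$ gives

$$\xi_U=\Gamma_U(B_U\xi_U+g+c\mathbf 1)/M.\tag{12}$$

Here $B_U$ is the principal submatrix, $c=O(1/n)$, and $g$ has norm $O(1)$ and support $S_0\subseteq U$ of size $O(1)$. By (11), $\|B_U\|\le M/4$.

*Step 2: weights.* Let $H$ be the trimmed graph induced on $U$, with degrees $m_v\le2d$. Give each edge $yz$ the weight

$$r_{yz}=24\sqrt{m_y+m_z}/M\le1.$$

Let $\omega(u)$ be the largest product of weights along a path of $H$ from $S_0$ to $u$, or $0$ if there is no such path. Thus $\omega=1$ on $S_0$.

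Put $D=C_\varepsilon d\delta$, $L=n^{1/\sqrt d}$ and $\ell=\lceil\ln n\rceil$. By Lemma 4.2 and the AM–GM inequality, a path of length $1\le j\le\ell$ satisfies

$$\prod_{yz}(m_y+m_z)\le\big(4D+2C_\varepsilon(\ln n)/j\big)^j\le L(4D)^j.$$

This has two consequences. First, the product of its weights is at most $\sqrt L\,r_0^j$, where $r_0=48\sqrt D/M$. Second, at most $L(4D)^j$ such paths start at any vertex, because simple random walk follows each with probability at least $1/(L(4D)^j)$.

Define $t$ by $4Dr_0^t=1$. Since $\delta=2d^{-\gamma'/2}$,

$$\frac1t=\frac{\gamma'}{4-2\gamma'}+o_d(1),$$

so $t>2$. A path longer than $\ell$ has weight at most that of its first $\ell$ edges. Therefore

$$\sum_u\omega(u)^t\le|S_0|(\ell+1)L^{1+t/2}+nL^{t/2}(4D)^{-\ell}\le n^{o(1)}L^t.$$

Define $\omega_0$ by $\omega_0^t=3d^4(1+\sum_u\omega(u)^t)/n$. Then

$$n^{-1/2}\le\omega_0\le Ln^{-1/t+o(1)}.$$

Let $w_u=\max\{1,\omega(u)/\omega_0\}$, $\Omega=\operatorname{diag}(w)$, and $T=\{u:w_u>1\}$. By construction,

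$$|T|\le\sum_{u\in T}w_u^2\le\sum_{u\in T}w_u^t\le\frac n{3d^4}.\tag{13}$$

*Step 3: conjugation.* We show that $\|\Omega^{-1}B_U\Omega\|\le M/2$. For an edge $yz$, the ratio $w_z/w_y$ lies in $[r_{yz},1/r_{yz}]$. Conjugation thus changes the corresponding adjacency entry by at most $1/r_{yz}$, and only if the edge meets $T$.

By (13), these edges lie in a set of at most $n/d^3$ vertices. By (T3) and Hall's theorem, they can be oriented with out-degrees at most $2$. The matrix with entry $m_z^{-1/2}$ on each arc $y\to z$ has norm at most $\sqrt2$, by Cauchy–Schwarz. So the adjacency part of $B_U$ changes by at most $2\sqrt2M/24\le M/8$ in norm.

By (13), the rank-one part changes by at most

$$\tfrac dn\big(\|w^{-1}\|\,\|w-\mathbf 1\|+\|w^{-1}-\mathbf 1\|\,\|\mathbf 1\|\big)\le2/d,$$

where $w^{-1}$ is the entrywise inverse. Together with $\|B_U\|\le M/4$, this proves the claim.

Now multiply (12) by $\Omega^{-1}$, which commutes with $\Gamma_U$. We get

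$$\|\Omega^{-1}\xi_U\|\le\tfrac2M\|\Omega^{-1}(g+c\mathbf 1)\|=O(\omega_0+n^{-1/2})=O(\omega_0).$$

Since $\|w\|\le2\sqrt n$, Cauchy–Schwarz gives

$$\|\xi\|_1=O(1+\sqrt n\,\omega_0)\le n^{1/2-1/t+1/\sqrt d+o(1)}.$$

The exponent is $\frac{1-\gamma'}{2-\gamma'}+o_d(1)$. □

### A.7 Proof of Lemma 5.1

By (T1), (9) and Lemma 4.1 with parameter $10^{-3}$, both $\tau^*$ and $\hat\sigma$ differ from $\sigma$ on at most $d^{-0.49}n$ vertices. Here we choose the global sign of $\hat\sigma$ suitably. Steps 2 and 3 commute with a global sign change.

Let $Y_0$ be the difference of two independent Poisson variables of mean $d\sqrt{1-\theta^2}/2$. Comparing the Poisson series gives

$$\Pr[Y=j]=e^{-d(1-\sqrt{1-\theta^2})}\Big(\frac{1+\theta}{1-\theta}\Big)^{j/2}\Pr[Y_0=j].$$

The local limit theorem gives $\Pr[Y_0=j]\le(1+o_d(1))/\sqrt{2\pi d}$ for all $j$. Since $\theta d^{0.4}=o_d(1)$,

$$\Pr[Y=j]\le(1+o_d(1))\frac R{2d}\qquad\text{for }|j|\le2d^{0.4}.\tag{14}$$

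By (T1), the zero set $U^*$ of $\tau^*$ has size at most $(R+o_d(1))d^{-0.6}n$. Also by (T1), $\sum_v\tau^*_v=o(n)$.

Apply (T4) to $\tau^*-\sigma$, $\mathbf 1_{U^*}$ and $\hat\sigma-\sigma$. Outside an exceptional set of $Cd^{-0.66}n$ vertices, in which we include the endpoints of $e$,

$$|(A\tau^*)_v-h_v|\le Cd^{0.35},\qquad|N(v)\cap U^*|\le(R+o_d(1))d^{0.4},\qquad|\hat h_v-h_v|\le Cd^{0.35}.$$

Hence every nonexceptional $v\notin U^*$ has slack under $\tau^*$ equal to

$$\tau^*_v(A\tau^*)_v-|N(v)\cap U^*|\ge(1-R-o_d(1))d^{0.4}\ge2d^{0.395}.$$

This is where we use $R<1$.

At a nonexceptional vertex, Step 2 can disagree with $\tau^*$ only if $|h_v|$ is within $Cd^{0.35}$ of $d^{0.4}$. By (14), there are at most $Cd^{-0.65}n$ such vertices. So some set $X$ of exactly $\lceil d^{-0.64}n\rceil$ vertices contains all exceptional vertices and all disagreements.

Add each vertex peeled in Step 3 to $X$. A newly added vertex has lost at least $d^{0.395}$ of slack, so it has at least $d^{0.395}/2$ neighbors in the current $X$. If $X$ ever doubled in size, it would span at least $d^{0.395}|X|/4-1$ edges of $G$, contradicting (T3). The final labeling agrees with $\tau^*$ outside $X$, which proves the lemma. □

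### A.8 Proof of Lemma 5.2

In $G$, all nonzero vertices of both $\tau$ and $\tau'$ have slack at least $d^{0.395}-1$. Let $x=x(G,\tau')$ and

$$S=\{v:\tau_v\ne0,\ x_v\ne\tau_v\}.$$

On $S$ we have $\tau\ne\tau'$, so $|S|\le d^{-0.62}n$ by Lemma 5.1.

Suppose that $S$ is nonempty. By (T3), some $v\in S$ has at most $2d^{0.39}$ neighbors in $S$. The neighbors $y$ of $v$ with $x_y=\tau_v$ then outnumber its other neighbors by at least $d^{0.395}-1-4d^{0.39}\ge2$. If $\tau'_v=-\tau_v$, this contradicts the positive slack of $v$ under $\tau'$. If $\tau'_v=0$, move $x_v$ toward $\tau_v$. The first sum in (2) decreases at rate at least $2$, and the quadratic term increases at rate at most $1$. This contradicts optimality.

Thus $S$ is empty, and $x(G,\tau')$ is feasible for $\tau$. By symmetry, $x(G,\tau)$ is feasible for $\tau'$. Uniqueness of the minimizers gives $x(G,\tau)=x(G,\tau')$.

Now let $x'=x(G\oplus e,\tau')$. The optimality conditions provide subgradients $\phi_{vy}=-\phi_{yv}$ of $|\cdot|$ at $x_v-x_y$ such that

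$$x_v+\sum_{y\in N(v)}\phi_{vy}=0\qquad\text{whenever }\tau'_v=0.$$

The same holds for $x'$ on $G\oplus e$, with subgradients $\phi'$. Subtract the two equations and sum over $T=\{v:x_v>x'_v\}$, on which $\tau'$ vanishes. Edges inside $T$ cancel. For a common edge with $v\in T$ and $y\notin T$, we have $x_v-x_y>x'_v-x'_y$, and so $\phi_{vy}\ge\phi'_{vy}$. The pair $e$ contributes at most $1$ in absolute value. Hence $\sum_{v\in T}(x_v-x'_v)\le1$. Exchanging $x$ and $x'$ gives $\|x-x'\|_1\le2$. □
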